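# Unbounded Sub-Additivity of Order Compression Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order compression number $\mathrm{OCN}(\mathcal C)$ of a finite concept class $\mathcal C$ is the smallest size of a sample compression scheme induced by a total order over hypotheses. It is sub-additive under direct sums, and Darnstädt, Kiss, Simon and Zilles asked how large the saving can be. They found a factor of $5/6$ for the variant $\mathrm{OCN}'$, in which the whole hypothesis class must be compressed, and left open whether $\mathrm{OCN}$ itself is additive.

We show that the saving is unbounded for both parameters. For every $m\ge2$ there is a finite class with order compression number at least $m^2$ such that, for every $k$, the direct sum of $k$ copies has order compression number at most $m^2+14mk$. Thus any fixed number of copies can be almost as cheap as one copy, which is best possible. A second class has $\mathrm{OCN}'$ at least $m^2$, while sufficiently many copies cost only $O(m)$ each. Consequently, no additive parameter approximates $\mathrm{OCN}$ or $\mathrm{OCN}'$ within a constant factor.

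*Keywords:* learning theory, sample compression schemes, direct sums, Ramsey theory

## 1. Introduction

A sample compression scheme keeps a few examples of a labeled sample, from which a hypothesis consistent with the whole sample can be recovered [1]. In an *order compression scheme*, introduced by Darnstädt, Kiss, Simon and Zilles [2], the hypotheses are ranked in advance. The decoder returns the most preferred hypothesis that agrees with the examples kept. The smallest size of such a scheme for a class $\mathcal C$ is denoted by $\mathrm{OCN}(\mathcal C)$. If the scheme must also compress all samples realized by its own hypotheses, one obtains the parameter $\mathrm{OCN}'(\mathcal C)$.

Let $\mathcal C^{(k)}$ be the direct sum of $k$ disjoint copies of $\mathcal C$. By [2, Corollaries 11 and 16],

$$\mathrm{OCN}(\mathcal C)\ \le\ \mathrm{OCN}(\mathcal C^{(k)})\ \le\ k\cdot\mathrm{OCN}(\mathcal C), \tag{1}$$

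and likewise for $\mathrm{OCN}'$. One might expect the upper bound to be nearly exact. The VC-dimension (VCD) and the recursive teaching dimension (RTD) both bound $\mathrm{OCN}$ from below, and both are additive [3]. Moreover, fixing the sample in all copies but one leaves an order compression scheme for the remaining copy. Section 6.1 of [2] nevertheless gives a class with $\mathrm{OCN}'(\mathcal C)=3$ and $\mathrm{OCN}'(\mathcal C^{(2)})=5$, and that paper ends by asking for bounds on such savings. We know of no later improvement of the factor $5/6$, and of no earlier class on which $\mathrm{OCN}$ fails to be additive.

We prove the following for every integer $m\ge2$.

- There is a finite class with $\mathrm{OCN}'(\mathcal C)\ge m^2$ and $\mathrm{OCN}'(\mathcal C^{(K)})\le13mK$, where $K$ depends on $m$ (Theorem 12). For sufficiently many copies, $5/6$ can therefore be replaced by any positive constant.
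- There is a finite class with $\mathrm{OCN}(\mathcal C)\ge m^2$ and $\mathrm{OCN}(\mathcal C^{(k)})\le m^2+14mk$ for all $k$ (Theorem 14). Hence the *lower* bound in (1) is asymptotically tight for every fixed $k$.
- On the latter class, every additive lower bound for $\mathrm{OCN}$ is at most $14\sqrt{\mathrm{OCN}(\mathcal C)}$ (Corollary 19).

The last item sets our lower bound apart from recent ones. Hanneke and Shaeiri [4] construct classes whose RTD, and hence whose $\mathrm{OCN}$, is quadratic in the VC-dimension. Zhou, Rong and Lin [5] discuss independent constructions of this kind and study a "list cost" that lies between RTD and $\mathrm{OCN}$. Both parameters grow at least additively under direct sums, so neither can detect the phenomenon studied here. For unrestricted compression schemes, a saving by the factor $2/5$ on power sets appears in [2]. In circuit complexity, obtaining many copies for the price of one is known as mass production and goes back to Uhlig [6].

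Our classes force every small scheme to use certain auxiliary hypotheses. The mechanism is that of the singletons in [2, Example 6] and of the hollow stars in [7]. The auxiliary hypotheses can be chosen in many ways. By the girth Ramsey theorem of Reiher and Rödl [8], every choice is expensive on some small part of the domain. On the other hand, we exhibit a large family of choices of which only a few are expensive on any given part. In a direct sum, the choice made in one copy may depend on the hypotheses in the other copies, and this is the source of the saving.

Section 3 develops the common building block. Sections 4 and 5 treat $\mathrm{OCN}'$ and $\mathrm{OCN}$, respectively.

## 2. Preliminaries

All domains are finite, and $[n]=\{1,\dots,n\}$. We identify subsets of a domain with their indicator functions. A *sample* $S$ is a set of labeled examples on distinct points, and $S_{|Z}$ is its restriction to $Z$. The *positive points* of $S$ are those labeled $1$. A sample is *$\mathcal C$-realizable* if some concept in $\mathcal C$ is consistent with it. Concepts and samples for $\mathcal C^{(k)}$ are written as $k$-tuples, and the size of such a sample is the sum of the sizes of its components.

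### 2.1. Order Compression

We list hypotheses from most to least preferred, which reverses the convention of [2].

**Definition 1.** Let $(H_1,\dots,H_n)$ be a list of hypotheses. For a sample $S$, let $w(S)$ be the least $t$ such that $H_t$ is consistent with $S$. A *basis* of $S$ is a subset $T\subseteq S$ with $w(T)=w(S)$. The list has *size at most $b$ for $\mathcal C$* if every $\mathcal C$-realizable sample is consistent with some $H_t$ and has a basis of size at most $b$.

The least such $b$ over all lists whose members form the class $\mathcal H$ is $\mathrm{OCN}(\mathcal C,\mathcal H)$. Further,
$$\mathrm{OCN}(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCN}(\mathcal C,\mathcal H),\qquad \mathrm{OCN}'(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCN}(\mathcal H,\mathcal H).$$

The function $w$ is monotone under inclusion. We allow repetitions in a list, since deleting later occurrences of a hypothesis changes no basis. From [2] we use only that $\mathrm{OCN}$ and $\mathrm{OCN}'$ are sub-additive, do not increase when the domain is restricted, and are at least VCD (Corollaries 11, 16 and 25 there).

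Our lists for direct sums arise by ordering a union of product sets lexicographically. They have the following property.

**(Lex)** If the first tuple $(o_1,\dots,o_k)$ consistent with $(T_1,\dots,T_k)$ lies in one of the product sets $O_1\times\dots\times O_k$, then each $o_i$ is the first member of $O_i$ consistent with $T_i$.

Otherwise, replacing $o_i$ would give an earlier consistent tuple.

**Lemma 2.** *Let $S$ be a sample and let $\mathcal G$ be a chain of sets under inclusion. There are at most two examples in $S$ such that every member of $\mathcal G$ consistent with them is consistent with $S$.*

**Proof.** If some member violates a positive example, take one violated by the largest such member. If some member violates a negative example, take one violated by the smallest such member. □

We say that these examples *settle* the chain.

### 2.2. Ramsey Graphs and Tournaments

An *ordered graph* is a graph with a linear order on its vertices. Copies of ordered graphs are induced and preserve the order. A sequence $B_1,\dots,B_n$ of copies is a *forest* if, for each $j\ge2$, the set $V(B_j)\cap\bigcup_{i<j}V(B_i)$ has at most one vertex or is an edge of both $B_j$ and some earlier $B_i$.

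We need the following case of the girth Ramsey theorem [8, Theorem 1.7], in the ordered form stated in [9, Theorem 3.1].

**Theorem 3 (Reiher and Rödl).** *For every finite ordered graph $B$ there are a finite ordered graph $R$ and a set $\mathcal R$ of copies of $B$ in $R$ such that:*

1. *for every 2-coloring of the edges of $R$, some copy in $\mathcal R$ is monochromatic;*
2. *any set of at most four copies in $\mathcal R$ is contained in a forest of copies from $\mathcal R$.*

A vertex of a tournament *beats* a set if it has an arc to every member of the set. In particular, it does not belong to that set.

**Lemma 4 (Erdős [10]).** *For every $s$ there is a finite tournament in which every set of at most $s$ vertices is beaten by some vertex.*

## 3. Arrays

Fix $m\ge2$ and put $L=(m^2+1)m$. The construction in this section also depends on a linearly ordered set $Y$ with $|Y|\ge2$ and on an integer $M\ge1$.

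### 3.1. Definition and Basic Properties

**Definition 5.** A *run* of a subset $U$ of a linearly ordered set is a maximal nonempty interval contained in $U$. The set $U$ is *tame* if it has at most $m$ runs. A sample is *tame* if it is consistent with a tame set, and *wild* otherwise.

A *profile* on $Y$ is a pair $\pi=(\gamma,u)$, where $\gamma:Y\to[m]$ is nondecreasing and $u:Y\to\{0,1\}$ changes its value at most $m-1$ times on each *group* $\gamma^{-1}(l)$. We write $K$ for the number of profiles.

A sample is wild if and only if it contains $2m+1$ examples whose labels, in order, are $1,0,1,\dots,0,1$. Every sample on $Y$ with at most $m^2$ examples is consistent with $u$ for some profile $(\gamma,u)$. To see this, split the sample into at most $m$ consecutive batches of at most $m$ examples.

The integers $j\in[LM]$ are called *positions*. Position $j$ has *block* $\mathrm{bl}(j)=\lceil j/M\rceil\in[L]$ and *color* $\mathrm{col}(j)=j\bmod M\in\mathbb Z_M$. We set $\mathrm{bl}(0)=0$. For $\Phi\subseteq[L]$ with $|\Phi|<m$, let
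$$I_\Phi=\{0\}\cup\{j\in[LM] : \mathrm{bl}(j)\notin\Phi\}.$$
A *mark* is a pair $(i,\Phi)$ with $i\in I_\Phi$. It is a *bottom* mark if $i=0$ and a *top* mark if $i=\max I_\Phi$.

A *signature* is a sequence $J=(j_1,\dots,j_m)$ of positions in distinct blocks. Put $\Phi_l=\{\mathrm{bl}(j_1),\dots,\mathrm{bl}(j_{l-1})\}$, let $j_l^-$ be the predecessor of $j_l$ in $I_{\Phi_l}$, and define
$$\mu_J(l,1)=(j_l,\Phi_l),\qquad \mu_J(l,0)=(j_l^-,\Phi_l).$$

**Definition 6.** An *array* over $(Y,M)$ has a finite set of *rows*, each with a profile, and a finite linearly ordered set $X$ of *columns*. Some row-column pairs $(a,x)$ are *entries*, and each entry carries a mark. We write $N(a)$ for the set of columns in which row $a$ has an entry.

The columns are covered by subsets of size $|Y|$, called *cells*. Each cell is identified with $Y$ through its order. For every cell $\tau$ and every profile $\pi=(\gamma,u)$, a row $a(\tau,\pi)$ of profile $\pi$ and a signature $J=J(\tau,\pi)$ are specified. In each column $y\in\tau$, this row has an entry with mark $\mu_J(\gamma(y),u(y))$. These $K$ rows are the *rows of $\tau$*. We require:

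- **(A1)** Distinct cells share at most one column.
- **(A2)** If $|N(a)\cap\tau|\ge2$, then $a$ is a row of $\tau$.
- **(A3)** If $a\ne a'$ and $|N(a)\cap N(a')|\ge2$, then $N(a)\cap N(a')$ is a cell.

Let $\mathrm{Col}(\tau)$ be the set of colors of all positions in the signatures $J(\tau,\pi)$. Note that $|\mathrm{Col}(\tau)|\le mK$, however large $M$ is.

For a row $a$ and a position $j$, define the following subsets of $X$:
$$F_{a,j}=\{x\in N(a):\ (a,x)\text{ has a mark }(i,\Phi)\text{ with }j\le i\text{ and }\mathrm{bl}(j)\notin\Phi\},$$
$$G_{a,j}=\bigcup\{F_{a,j'}:\ j'\ge j,\ \mathrm{col}(j')=\mathrm{col}(j)\}.$$
The sets $F_{a,j}$ will be concepts, and the sets $G_{a,j}$ will be auxiliary hypotheses. As $j$ ranges over one block, the $F_{a,j}$ form a chain, and so do the $G_{a,j}$. The $G_{a,j}$ also form a chain as $j$ ranges over one color.

**Lemma 7.** *Let $\tau$ be a cell. Every set $F_{a,j}\cap\tau$ is tame in $\tau$. The set $G_{a,j}\cap\tau$ is tame in $\tau$ unless $a$ is a row of $\tau$ and $\mathrm{col}(j)\in\mathrm{Col}(\tau)$.*

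**Proof.** If $a$ is not a row of $\tau$, both sets have at most one element by (A2). Otherwise let $J$ be the signature of $a$ in $\tau$. The set $F_{a,j}$ distinguishes the marks $\mu_J(l,0)$ and $\mu_J(l,1)$ only if $j=j_l$. It is therefore constant on all groups but at most one, on which it equals $u$. So it changes value at most $2m-2$ times on $\tau$ and has at most $m$ runs.

If $\mathrm{col}(j)\notin\mathrm{Col}(\tau)$, then $G_{a,j}$ is a union of sets that are constant on every group. It is then itself constant on every group, hence tame. □

A hypothesis $H$ *respects* row $a$ if $H(x)=0$ whenever $(a,x)$ has a bottom mark and $H(x)=1$ whenever $(a,x)$ has a top mark. Small schemes cannot avoid such hypotheses.

**Lemma 8.** *Consider a list of size at most $m^2$ for a class that contains all $F_{a,j}$. For every row $a$ there are a block $q(a)$ and a sample $E_a$ on $N(a)$, consistent with $F_{a,q(a)M}$, such that the first hypothesis consistent with $E_a$ respects $a$.*

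**Proof.** Let $E$ consist of the examples $(x,0)$ for the bottom entries and $(x,1)$ for the top entries of row $a$. For $q\in[L]$, let $E^q$ consist of those examples in $E$ whose mark $(i,\Phi)$ has $q\notin\Phi$. Then $E^q$ is consistent with $F_{a,qM}$. Choose $q=q(a)$ to maximize $w(E^q)$, put $E_a=E^q$, and let $T$ be a basis of $E_a$ with $|T|\le m^2$.

Let $z\in E$. The sets $\Phi$ occurring in $T\cup\{z\}$ cover fewer than $L$ blocks, so $T\cup\{z\}\subseteq E^{q'}$ for some $q'$. Now
$$w(E_a)=w(T)\le w(E^{q'})\le w(E_a).$$
Hence the first hypothesis consistent with $E_a$ is consistent with $E^{q'}$, and in particular with $z$. □

### 3.2. Ramsey Arrays

**Lemma 9.** *For all $Y$ and $M$ there is an array with the following property. Whenever each row $a$ is given a hypothesis $H_a$ that respects it, there is a cell $\tau$ such that, for every profile $\pi=(\gamma,u)$, the hypothesis $H_{a(\tau,\pi)}$ equals $u$ on $\tau$.*

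We call this a *Ramsey array*. The proof treats one kind of entry at a time, in the manner of the partite construction of Nešetřil and Rödl (see [8, Section 3]).

**Proof.** The *type* of an entry consists of its mark and the profile of its row. Let $\mathbb A_0$ contain one cell for every assignment of signatures to the profiles, with no rows or columns shared between cells and no further entries. This is an array.

*Step 1: amalgamation.* Let $\mathbb A$ be an array and let $\beta$ be a type occurring in it. We construct an array $\mathbb A'$ such that every 2-coloring of its entries is constant on the entries of type $\beta$ in some copy of $\mathbb A$.

Let $B$ be the bipartite graph formed by the entries of type $\beta$ and their endpoints. Order its vertices with the rows first, followed by the columns in their given order. Take $R$ and $\mathcal R$ from Theorem 3. For each vertex $v$ of $R$, reserve a row name $v^r$ and a column name $v^c$.

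Extend each copy of $B$ in $\mathcal R$ to a copy of $\mathbb A$. A row or column of $B$ with image $v$ is named $v^r$ or $v^c$, respectively. All other rows and columns are private to that copy. Let $\mathbb A'$ be the union of these copies. Shared rows all have the profile specified by $\beta$. Order the columns $v^c$ as in $R$, and insert the private columns copy by copy, so that every copy keeps its order. The required coloring property follows from Theorem 3(1).

We check that $\mathbb A'$ is an array. In every copy of $B$, the smaller end of an edge is its row. By Theorem 3(2), any set of at most four copies of $\mathbb A$ therefore occurs in a sequence $\mathbb B_1,\dots,\mathbb B_n$ of copies with the following property.

> Each $\mathbb B_j$ shares at most one row and at most one column with the union of its predecessors. If it shares both, they come from an edge of $R$ and lie together in one earlier copy.

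In particular, two copies share at most one row and at most one column. If they share both, the pair is an entry of type $\beta$ in each of them, because the copies of $B$ are induced. Thus marks are well defined, no copy acquires additional entries, and (A1) holds.

Next let $Z$ be a cyclic sequence $(a,x,x')$ or $(a,x,a',x')$ of distinct rows $a,a'$ and columns $x,x'$, in which every consecutive pair lies in a common copy. We claim that all of $Z$ lies in one copy. Take a sequence as above that contains a copy for each consecutive pair, and let $j$ be least with $Z\subseteq\mathbb B_1\cup\dots\cup\mathbb B_j$. If a consecutive pair lies in a copy of index greater than $j$, it also lies in an earlier copy. So every consecutive pair lies in a copy of index at most $j$.

Some member of $Z$ occurs in no copy before $\mathbb B_j$. This member and its two neighbors therefore lie in $\mathbb B_j$, which proves the claim if $|Z|=3$. If $|Z|=4$, the two neighbors are both rows or both columns. One of them also occurs in no earlier copy, and so the fourth member lies in $\mathbb B_j$ as well.

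Two columns, or two rows, lie together in at most one copy. The claim thus reduces (A2) and (A3) for $\mathbb A'$ to the same statements inside a single copy of $\mathbb A$.

*Step 2: finding the cell.* Starting from $\mathbb A_0$, apply Step 1 once for each type occurring in $\mathbb A_0$. Color each entry $(a,x)$ of the resulting array by $H_a(x)$. Going back through the steps, we find a copy of $\mathbb A_0$ in which this value depends only on the type. Call it $\chi(\pi,i,\Phi)$. For types that do not occur, let $\chi$ be $1$ on top marks and $0$ otherwise. Then $\chi$ is $0$ on all bottom marks and $1$ on all top marks.

For each profile $\pi$, choose $j_1,\dots,j_m$ successively, taking for $j_l$ the least $i\in I_{\Phi_l}$ with $\chi(\pi,i,\Phi_l)=1$. This gives a signature $J$ with $\chi(\pi,\mu_J(l,e))=e$ for all $l\in[m]$ and $e\in\{0,1\}$. The cell with these signatures has the required property. □

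### 3.3. Compressing Samples on an Array

A *local hypothesis* is a tame subset of a cell, viewed as a subset of $X$. Its number of runs is counted within the cell. By (A1), this number does not depend on the choice of the cell.

We fix the following *standard order*, breaking ties arbitrarily:

1. the local hypotheses, by increasing number of runs and then by increasing cardinality;
2. the $G_{a,j}$, by increasing $j$;
3. the $F_{a,j}$.

Here $F_{a,j}$ and $G_{a,j}$ are treated as formal symbols, so one set may occur several times.

**Lemma 10.** *Suppose that the positive points of $S$ lie in a cell $\tau$ and that $S_{|\tau}$ is tame. There is $T\subseteq S$ with $|T|\le3m$ such that the first local hypothesis consistent with $T$ is a subset of $\tau$ and is consistent with $S$. If $S$ has a positive point, so does $T$.*

**Proof.** The positive examples of $S_{|\tau}$ form $r\le m$ maximal stretches uninterrupted by negative examples. Let $U$ be the union of the intervals of $\tau$ spanned by these stretches. It is a local hypothesis consistent with $S$. Let $T$ contain the first and last example of each stretch, and one negative example of $S_{|\tau}$ between any two successive stretches.

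If $S$ has at most one positive point, $U$ is clearly the first local hypothesis consistent with $T$. Otherwise (A1) shows that every local hypothesis consistent with $T$ lies in $\tau$. It has at least $r$ runs, and it contains $U$ if it has exactly $r$ runs. Again $U$ comes first. □

**Lemma 11.** *Suppose that the positive points of $S$ lie in $N(a)$ but not in a single cell. There is $T\subseteq S$ with $|T|\le8m+5$ such that:*

1. *the positive points of $T$ are contained in no cell and in no $N(a')$ with $a'\ne a$;*
2. *if some $F_{a,j}$ or $G_{a,j}$ is consistent with $T$ but not with $S$, then for every color $\theta$ it is preceded by some $G_{a,j'}$ with $\mathrm{col}(j')=\theta$ that is consistent with $S$.*

**Proof.** Put two positive examples into $T$. If they lie in a cell, add a third one outside that cell. Statement 1 follows from (A1) and (A3).

Examples outside $N(a)$ are negative and agree with all $F_{a,j}$ and $G_{a,j}$. Each of the other examples has a mark $(i,\Phi)$ in row $a$. Add a positive example with the least value of $i$, say $i^+$. Add a negative example with the greatest value of $i$, say with mark $(i^-,\Phi^-)$. If there is none, set $i^-=0$ and $\Phi^-=\emptyset$. Put $q^\pm=\mathrm{bl}(i^\pm)$ and
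$$Q=\big(\Phi^-\cup\{q^-,\dots,q^-+m\}\big)\cap[L].$$
For each of the at most $2m$ blocks in $Q$, settle the chain of the $F_{a,j}$ and the chain of the $G_{a,j}$ with $j$ in that block. Altogether $|T|\le 3+2+8m$.

Suppose that $F_{a,j}$ or $G_{a,j}$ is consistent with $T$ but not with $S$. Then $q=\mathrm{bl}(j)\notin Q$. If $q<q^-$, both sets contain the selected negative point, since $q\notin\Phi^-$. So $q>q^-+m$. Consistency with the selected positive example gives $j\le i^+$, and hence $q^+>q^-+m$.

Let $j'$ be the position of color $\theta$ in block $q^-+1$. Since $j'>i^-$, the set $G_{a,j'}$ agrees with all negative examples. For a positive example with mark $(i,\Phi)$, one of the $m$ blocks $q^-+1,\dots,q^-+m$ is not in $\Phi$. Its position of color $\theta$ is less than $i^+\le i$, so $G_{a,j'}$ agrees with this example too. Finally, $j'<j$, so $G_{a,j'}$ comes earlier in the standard order. □

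## 4. Sub-Additivity of OCN′

A single Ramsey array suffices for $\mathrm{OCN}'$. In the direct sum, the color of the auxiliary hypotheses will record the profiles of the rows used in all copies.

**Theorem 12.** *For every $m\ge2$ there are a finite class $\mathcal C$ and an integer $K\ge1$ such that $\mathrm{OCN}'(\mathcal C)\ge m^2$ and $\mathrm{OCN}'(\mathcal C^{(K)})\le13mK$.*

**Proof.** Let $Y=[m^2]$, let $K$ be the number of profiles, and let $M=K^K$. Identify the colors with the $K$-tuples of profiles. Let $\mathcal C$ consist of all sets $F_{a,j}$ of a Ramsey array over $(Y,M)$.

*Lower bound.* Suppose that $\mathcal H\supseteq\mathcal C$ and $\mathrm{OCN}(\mathcal H,\mathcal H)\le m^2$. By Lemma 8, every row is respected by a member of $\mathcal H$. Every labeling of $Y$ occurs in a profile, so Lemma 9 gives a cell shattered by $\mathcal H$. Hence $\mathrm{OCN}(\mathcal H,\mathcal H)\ge\mathrm{VCD}(\mathcal H)\ge m^2$.

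*Upper bound.* For a color $\theta=(\pi_1,\dots,\pi_K)$ and $i\in[K]$, let $O_{\theta,i}$ consist of

- all local hypotheses;
- all $G_{a,j}$ such that $a$ has profile $\pi_i$ and $\mathrm{col}(j)=\theta$;
- all $F_{a,j}$ such that $a$ has profile $\pi_i$.

List the tuples in $\bigcup_\theta O_{\theta,1}\times\dots\times O_{\theta,K}$ lexicographically with respect to the standard order. They form a class $\mathcal H\supseteq\mathcal C^{(K)}$. Let $S=(S_1,\dots,S_K)$ be $\mathcal H$-realizable. We construct a basis $T$ of $S$.

If Lemma 10 or Lemma 11 applies to $S_i$, let $T_i$ be the subsample it provides. For every $\theta$, the first member of $O_{\theta,i}$ consistent with $T_i$, if there is one, is then consistent with $S_i$. This is immediate in the case of Lemma 10. In the case of Lemma 11, that member belongs to row $a$ by statement 1. So $O_{\theta,i}$ contains all $G_{a,j'}$ of color $\theta$, and statement 2 applies.

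Let $D$ be the set of remaining indices. If $D=\emptyset$, then $T$ is a basis by (Lex). So assume $D\neq\emptyset$ and put $d=\min D$. For $i\in D$, the positive points of $S_i$ lie in a cell $\tau_i$ on which $S_i$ is wild. Start $T_i$ with a wild subsample of $(S_i)_{|\tau_i}$ of size $2m+1$. By (A1) and Lemma 7, a member of $O_{\theta,i}$ can be consistent with $T_i$ only if $\theta\in\mathrm{Col}(\tau_i)$ and the member belongs to the chain
$$\mathcal G_{\theta,i}=\{G_{a(\tau_i,\pi_i),j}:\ \mathrm{col}(j)=\theta\}.$$

Let $o^*$ be the first tuple consistent with $S$. Its color $\theta^*$ is determined by the symbol $o^*_d$. Enlarge $T$ as follows.

- For each $i\in D$, settle $\mathcal G_{\theta^*,i}$.
- For each $\theta\in\mathrm{Col}(\tau_d)$, check whether there is an $i\in D$ such that no member of $\mathcal G_{\theta,i}$ is consistent with $S_i$. If so, settle one such chain. If not, settle $\mathcal G_{\theta,d}$.

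Then $|T|\le(8m+5)K+2mK\le13mK$.

Let $o$ be the first tuple consistent with $T$, and let $\theta$ be its color. Then $\theta\in\mathrm{Col}(\tau_d)$, and the second alternative above applied to $\theta$. By this and (Lex), $o_i$ is consistent with $S_i$ for $i=d$ and for all $i\notin D$. For $i\in D\setminus\{d\}$, replace $o_i$ by a member of $\mathcal G_{\theta,i}$ consistent with $S_i$. This gives a tuple $o'$ in the list that is consistent with $S$ and agrees with $o$ in its first $d$ components.

Since $o\le o^*\le o'$ lexicographically, we have $o_d^*=o_d$, and so $\theta=\theta^*$. All chains $\mathcal G_{\theta^*,i}$ were settled. Therefore $o$ is consistent with $S$, and $T$ is a basis. □

Sub-additivity and monotonicity give $\mathrm{OCN}'(\mathcal C^{(k)})\le13m(k+K)$ for all $k$. Taking $m\ge26/\varepsilon$, we obtain:

**Corollary 13.** *For every $\varepsilon>0$ there is a finite class $\mathcal C$ with $\mathrm{OCN}'(\mathcal C)>0$ such that $\mathrm{OCN}'(\mathcal C^{(k)})\le\varepsilon k\cdot\mathrm{OCN}'(\mathcal C)$ for all sufficiently large $k$.*

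## 5. Sub-Additivity of OCN

A set shattered by the hypothesis class gives no lower bound on $\mathrm{OCN}$, because its labelings need not be realizable. We therefore use a Ramsey array to force just one additional example, and iterate $m^2-1$ times. In a direct sum of at most $m$ copies, one example per level will serve all copies together.

**Theorem 14.** *For every $m\ge2$ there is a finite class $\mathcal C$ such that $\mathrm{OCN}(\mathcal C)\ge m^2$ and, for all $k\ge1$,*
$$\mathrm{OCN}(\mathcal C^{(k)})\le m^2+14mk.$$

### 5.1. The Construction

We define classes $\mathcal C_\ell$ over linearly ordered domains $X_\ell$. Let $|X_1|=2$ and $\mathcal C_1=\{\emptyset,X_1\}$.

For $\ell\ge2$, put $Y=X_{\ell-1}$ and let $K$ be the number of profiles on $Y$. By Lemma 4, choose $M$ and a tournament on the colors $\mathbb Z_M$ in which every set of at most $m^2K$ colors is beaten. Take a Ramsey array over $(Y,M)$, with rows $a_1,\dots,a_n$, and a prime $p\ge Ln$.

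For each $(\lambda,\nu)\in\mathbb F_p^2$, form a copy of this array with private columns, in which row $a_s$ is renamed $(s,\lambda+\nu s)\in[n]\times\mathbb F_p$. We call these copies *hosts* and their union a *sector*. A sector has $np$ rows and $p^2\ge L\cdot np$ hosts, and two hosts share at most one row.

Take three disjoint sectors, indexed by $\mathbb Z_3$. Let $X_\ell$ be the set of all their columns, ordered so that every host keeps its order. The union is again an array. Indeed, (A1) and (A2) hold because hosts have disjoint columns, and (A3) holds because two rows lie together in at most one host.

To every host $\Gamma$ in sector $r$, assign a row $a$ of sector $r+1$ and a block $q$, in such a way that every pair $(a,q)$ is used. There are enough hosts for this. The *prefix* of $\Gamma$ is $P_\Gamma=F_{a,qM}$. For a cell $\tau$ of $\Gamma$ we also write $P_\tau$ for $P_\Gamma$. Finally, let $\mathcal C_\ell$ consist of

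- all sets $F_{a,j}$, and
- all sets $P_\tau\cup C$, where $\tau$ is a cell and $C\in\mathcal C_{\ell-1}$ is placed on $\tau$.

When we discuss $\mathcal C_\ell$, the words row, cell and color refer to this level of the construction.

### 5.2. The Lower Bound for One Copy

**Lemma 15.** *For $1\le\ell\le m^2$, we have $\mathrm{OCN}(\mathcal C_\ell)\ge\ell$.*

**Proof.** The case $\ell=1$ holds because $\mathcal C_1$ has two concepts. Let $\ell\ge2$, and suppose that some list has size at most $\ell-1$ for $\mathcal C_\ell$. Apply Lemma 8, and let $H_a$ be the first hypothesis consistent with $E_a$. Choose a row $a^*$ that maximizes $w(E_{a^*})$, and write $E=E_{a^*}$.

Some host $\Gamma$ was assigned the pair $(a^*,q(a^*))$. Its prefix is consistent with $E$, and $E$ has no examples in $\Gamma$. Apply Lemma 9 to $\Gamma$ and the hypotheses $H_a$. We obtain a cell $\tau$ of $\Gamma$ on which every sample with at most $m^2$ examples is consistent with some $H_a$. By the choice of $a^*$,

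$$w(T)\le w(E)\quad\text{for every sample $T$ on $\tau$ with }|T|\le m^2. \tag{2}$$

Form a second list by keeping the hypotheses consistent with $E$ and restricting them to $\tau$. If $S$ is a $\mathcal C_{\ell-1}$-realizable sample on $\tau$, then $E\cup S$ is $\mathcal C_\ell$-realizable, so the second list has a member consistent with $S$. By induction, we can choose $S$ so that all its bases in the second list have size at least $\ell-1$.

Let $T$ be a basis of $E\cup S$ in the original list, with $|T|\le\ell-1$. Since $T\subseteq E\cup T_{|\tau}\subseteq E\cup S$, the sample $T_{|\tau}$ is a basis of $S$ in the second list. Hence $T=T_{|\tau}$, and (2) gives $w(E\cup S)=w(T)\le w(E)$. But then the empty sample is a basis of $S$ in the second list, a contradiction. □

### 5.3. The Upper Bound for Several Copies

Let $\ell\ge2$. An *option* is a labeling of $X_\ell$ that may leave one cell *open*, that is, unlabeled. It is consistent with a sample if the two agree wherever both are defined. We use the following options, as formal symbols and in this order:

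1. the local hypotheses, in standard order;
2. for each cell $\tau$, the option $[\tau]$, which leaves $\tau$ open and is $0$ elsewhere;
3. the $G_{a,j}$ and the $F_{a,j}$, in standard order;
4. the sets $P_\Gamma\cup U$, where $U$ is a local hypothesis inside the host $\Gamma$, ordered according to $U$;
5. for each cell $\tau$, the option $P_\tau[\tau]$, which leaves $\tau$ open and equals $P_\tau$ elsewhere.

Ties are broken arbitrarily. For a color $\theta$, let $O_\theta$ contain all options of kinds 1 and 4, all $F_{a,j}$, and in addition

- $G_{a,j}$ if $\mathrm{col}(j)=\theta$,
- $[\tau]$ if $\theta\in\mathrm{Col}(\tau)$,
- $P_\tau[\tau]$ if $\theta$ beats $\mathrm{Col}(\tau)$.

Call a $\mathcal C_\ell$-realizable sample *deep* if it is wild on some cell, and *shallow* otherwise.

**Lemma 16.** *Let $S$ be $\mathcal C_\ell$-realizable.*

1. *If $S$ is shallow, there is $T\subseteq S$ with $|T|\le8m+5$ such that, for every $\theta$, the first option in $O_\theta$ consistent with $T$ exists, has no open cell, and is consistent with $S$.*
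2. *If $S$ is wild on the cell $\tau$, then $S$ is consistent with $P_\tau[\tau]$, and $S_{|\tau}$ is $\mathcal C_{\ell-1}$-realizable.*
3. *Suppose that $o\in O_\theta$ is consistent with a wild sample on $\tau$. Then either $\theta$ beats $\mathrm{Col}(\tau)$ and $o=P_\tau[\tau]$, or $\theta\in\mathrm{Col}(\tau)$ and $o$ is $[\tau]$ or some $G_{a,j}$ for a row $a$ of $\tau$. In the latter case, $o$ is $0$ outside the sector of $\tau$.*

**Proof.** For statement 1 there are three cases. If the positive points of $S$ lie in a cell, use Lemma 10.

If they lie in one sector but not in one cell, then $S$ is consistent with some $F_{a,j}$, possibly a prefix. Take $T$ from Lemma 11. No option of kind 1 or 2 is consistent with $T$. The first consistent option in $O_\theta$ is therefore of kind 3 and belongs to row $a$. By Lemma 11(2), it is consistent with $S$.

Otherwise $S$ is realized by some $P_\tau\cup C$ and has positive points both in $\tau$ and in $P_\tau$. Apply Lemma 10 to $S_{|\tau}$ and add one positive example from $P_\tau$. The resulting sample $T$ has positive points in two sectors, which excludes kinds 1, 2 and 3. Since the three sectors are arranged cyclically, an option $P_\Gamma\cup U$ consistent with $T$ has its host in the sector of $\tau$. As $U$ meets $\tau$, this host contains $\tau$. By Lemma 10, the first such option is consistent with $S$.

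For statements 2 and 3, recall that a prefix and its host lie in different sectors. By (A1) and Lemma 7, all options of kinds 1 and 4 and all $F_{a,j}$ are tame on $\tau$. So is every completion of $[\tau']$ or $P_{\tau'}[\tau']$ with $\tau'\ne\tau$: on $\tau$ it either equals $P_{\tau'}$ or has at most one positive point. Statement 2 follows, because every concept is an $F_{a,j}$ or a completion of an option of kind 5. Statement 3 follows from Lemma 7 and the definition of $O_\theta$. □

**Lemma 17.** *For all $\ell\ge1$ and $0\le k\le m$, there is a list in which every $\mathcal C_\ell^{(k)}$-realizable sample $S=(S_1,\dots,S_k)$ has a consistent hypothesis and a basis $T$ such that*
$$|T|\le\ell-1+(10m+6)k,$$
*and $T_i$ is wild on $X_\ell$ whenever $S_i$ is.*

**Proof.** The case $k=0$ is trivial. For $\ell=1$, list the concepts in any order and keep one example of each nonempty $S_i$. No sample on $X_1$ is wild. Now let $\ell\ge2$.

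*The list.* Order the tuples in $\bigcup_\theta O_\theta^k$ lexicographically. If a tuple has $k'$ open cells, replace it by the segment of hypotheses obtained by filling these cells with the members of the list for $\mathcal C_{\ell-1}^{(k')}$, in order.

*The subsample.* Let $D$ be the set of indices $i$ for which $S_i$ is deep. For $i\in D$, let $\tau_i$ be a cell on which $S_i$ is wild. For $i\notin D$, take $T_i$ from Lemma 16(1), and add a wild subsample of size $2m+1$ if $S_i$ is wild on $X_\ell$. This uses at most $10m+6$ examples and preserves the conclusion of Lemma 16(1).

By Lemma 16(2), the sample $S^D=((S_i)_{|\tau_i})_{i\in D}$ is realizable by $\mathcal C_{\ell-1}^{(|D|)}$. Include in $T$ the basis $T^D$ of $S^D$ given by induction. It has at most $\ell-2+(10m+6)|D|$ examples, and each of its components is wild.

We add at most one more example. Let $V$ be the set of colors $\theta$ such that, for every $i\in D$, either $\theta\in\mathrm{Col}(\tau_i)$ or $\theta$ beats $\mathrm{Col}(\tau_i)$. Put $V_i=V\cap\mathrm{Col}(\tau_i)$. These sets form a chain: if $\theta\in V_i\setminus V_{i'}$ and $\theta'\in V_{i'}\setminus V_i$, then $\theta$ and $\theta'$ would beat each other.

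Let $D'$ be the set of those $i\in D$ for which $S_i$ has a positive point outside $\tau_i$. Such a point lies in $P_{\tau_i}$, hence outside the sector of $\tau_i$. If $D'\ne\emptyset$, choose $i_0\in D'$ with $V_{i_0}$ largest, and add one such positive example to $T_{i_0}$. The sample $T$ now has the required size and wildness.

*The subsample is a basis.* Some color beats $\bigcup_{i\in D}\mathrm{Col}(\tau_i)$, since this set has at most $m^2K$ elements. By Lemma 16(1) and (2), some tuple of that color is consistent with $S$. So there is a first tuple $o$ consistent with $T$, say $o\in O_\theta^k$. By (Lex), each $o_i$ is the first option in $O_\theta$ consistent with $T_i$. By Lemma 16(3), $\theta\in V$. We examine the components of $o$.

- If $i\notin D$, then $o_i$ has no open cell and is consistent with $S_i$.
- If $i\in D$ and $\theta\notin V_i$, then $o_i=P_{\tau_i}[\tau_i]$, which is consistent with $S_i$.
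- If $i\in D$ and $\theta\in V_i$, then $i\notin D'$. Otherwise $\theta\in V_{i_0}$, and by Lemma 16(3) the option $o_{i_0}$ would contradict the additional example. So $[\tau_i]$ is consistent with $S_i$. It belongs to $O_\theta$ and precedes every $G_{a,j}$, whence $o_i=[\tau_i]$.

Thus $o$ is consistent with $S$, and its open cells are exactly the $\tau_i$ with $i\in D$. No hypothesis in an earlier segment is consistent with $T$. A hypothesis in the segment of $o$ is consistent with $T$, or with $S$, exactly when its filling is consistent with $T^D$, or with $S^D$, respectively. Since $T^D$ is a basis of $S^D$, we conclude that $w(T)=w(S)$. □

**Proof of Theorem 14.** Let $\mathcal C=\mathcal C_{m^2}$. The lower bound is Lemma 15. For the upper bound, divide the $k$ copies into $\lceil k/m\rceil$ batches of at most $m$ copies. Lemma 17 and sub-additivity give
$$\mathrm{OCN}(\mathcal C^{(k)})\le\lceil k/m\rceil\, m^2+(10m+6)k\le m^2+(11m+6)k\le m^2+14mk.\qquad\square$$

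### 5.4. Consequences

Letting $m$ grow in Theorem 14 and using (1), we determine the extreme saving for each number of copies.

**Corollary 18.** *For every $k\ge1$,*
$$\inf_{\mathcal C}\ \frac{\mathrm{OCN}(\mathcal C^{(k)})}{k\cdot\mathrm{OCN}(\mathcal C)}=\frac1k,$$
*where the infimum is over all finite classes with at least two concepts.*

**Corollary 19.** *Let $\kappa$ be a parameter such that $\kappa\le\mathrm{OCN}$ and $\kappa(\mathcal D^{(k)})\ge k\cdot\kappa(\mathcal D)$ for all finite classes $\mathcal D$ and all $k$. Then the class of Theorem 14 satisfies $\kappa(\mathcal C)\le14m\le14\sqrt{\mathrm{OCN}(\mathcal C)}$.*

**Proof.** We have $k\cdot\kappa(\mathcal C)\le m^2+14mk$ for every $k$. Divide by $k$ and let $k\to\infty$. □

This applies to $\mathrm{RTD}^*$, the maximum of RTD over all restrictions of the domain. So the bound $\mathrm{OCN}\ge\mathrm{RTD}^*$ of [2, Theorem 24] can be quadratically far from the truth.

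It also applies to the list cost of [5], which is the least size of a scheme that sends the first member of a fixed list of messages contained in the sample. Listing small bases by decreasing $w$ shows that this cost is at most $\mathrm{OCN}$. It is super-additive by its max-min description [5, Proposition 3], applied to products of families of samples.

## 6. Conclusions

Neither $\mathrm{OCN}$ nor $\mathrm{OCN}'$ is additive up to a constant factor, and hence neither is within a constant factor of an additive parameter. For $\mathrm{OCN}$, any fixed number of independent copies can cost only a vanishing fraction more than a single copy. The classes that show this are finite but enormous, since their construction applies the girth Ramsey theorem repeatedly.

The following questions remain open:

- Does Corollary 18 also hold for $\mathrm{OCN}'$? The saving in Theorem 12 is proved only for a large number of copies.
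- In our examples, $\lim_k\mathrm{OCN}(\mathcal C^{(k)})/k=O(\sqrt{\mathrm{OCN}(\mathcal C)})$. Can this limit stay bounded while $\mathrm{OCN}(\mathcal C)$ grows?
- How large must a class be before two copies can save a given fraction of their separate cost?
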